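# The Capacity of Tracking Switching Community Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online detection of membership changes in a network whose nodes never stop switching. There are $n$ nodes in $m$ communities, and each time step gives one Gaussian feature vector whose precision matrix encodes the current partition. Nodes move between communities $a$ and $b$ at rate at most $\rho_{ab}$. We prove that the minimax number of misclassified nodes has exact order $n^{\min\{1,\kappa\}}$, where $\kappa$ is twice the fractional arboricity of the graph of rates. This determines the set of rates at which communities can be tracked. Inside that set, the optimal delay for detecting and identifying every switch is $n^{\kappa+o(1)}$. We also give a polynomial-time procedure whose exponent is set by effective resistances. It is optimal for two communities, for equal rates, and for arbitrary rates on a forest. In contrast, rotation-equivariant subspace estimators, such as spectral methods, are inconsistent at every positive rate.

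## I. Introduction

Quickest change detection usually assumes that a system changes once and then holds still until the alarm. Community structure seldom behaves this way.

- *Sensor arrays.* As sources drift, sensors leave one group of coherent signals and join another, a few at a time.
- *Social networks.* Users change groups continually, so more of them will have switched before the first switch is noticed.

Changes that have not yet been detected act as noise for one another. A slow detector builds a backlog, and the backlog slows it further. The basic questions are how fast a network can change and still be followed, how far behind the best procedure runs, and whether an efficient procedure can match it.

We answer these questions in the model of Zhang, Xie and Xie [1]. There the node features have precision matrix $AA^\top+\sigma^2I$, where $A$ is the membership matrix. That paper poses the switching membership problem and proposes to follow the communities by subspace tracking. Its analysis concerns a single change with $n$ fixed.

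Let $\rho_{ab}$ bound the number of switches per sample between communities $a$ and $b$. For a set $S$ of communities, let $\rho(S)$ be the sum of the rates within $S$, and put

$$
\kappa=\max_{S\subseteq[m],\ |S|\ge2}\ \frac{2\rho(S)}{|S|-1},\qquad \kappa_*=\min\{1,\kappa\}. \tag{1}
$$

Our main result is that the best procedure misclassifies $\Theta(n^{\kappa_*})$ nodes. A vanishing error fraction is therefore possible **if and only if**

$$
\rho(S)<\frac{|S|-1}{2}\quad\text{for every set $S$ of at least two communities.}
$$

For equal rates, the capacity is $(m-1)/2$ switches per sample at any fixed noise level. In that case a polynomial-time procedure attains the optimal exponent at every rate below capacity.

The intuition is a balance of information. With a backlog of $r$ nodes, a sample carries about $\frac12\log r$ nats in each of the $|S|-1$ contrasts among the community sums in $S$. New switches require $\rho(S)\log n$ nats. The backlog grows until the two amounts agree.

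Section II sets up the problem, and Section III describes two procedures. Section IV states the main results. Section V treats computation and subspace tracking, and Section VI gives examples. Proofs are in the appendix.

### A. Literature

*Quickest change detection* with an unknown post-change law goes back to Lorden [2], and joint detection and isolation to Nikiforov [3]. Subspace and graphical model changes are treated in [1], [4], [5]. These guarantees concern one change at a time. Here polynomially many changes are pending at once. From [1] and [4] we take the idea of using a future window, but we use none of their theorems.

*Dynamic community detection* has been studied in block models with switching labels, for detectability thresholds [6], consistency [7] and spectral tracking [8]. Those works observe a whole graph at each step. The evolving-graph model of [9] allows adaptive probes. We observe one passive feature vector per step.

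*Dynamic compressed sensing* [10] also uses the previous estimate to make the unknown part of a signal sparse. In the guarantees surveyed there, the number of measurements per step grows with the dimension. Here a sample supplies in effect only $m-1$ noisy linear equations. We know of no earlier capacity region or error exponent for this tracking problem.

*Coding theory* supplies the closest ideas. Our efficient procedure is a form of sequential decoding [11]. Its scores treat later switches as noise, as in successive decoding of sparse superposition codes [12]. The age of a switch plays the role that power allocation plays there. Decoding outward from a known boundary also underlies spatial coupling [13]. The shape of the rate region recalls multiple-access channels [14], and capacity arguments give converses in sparse regression [15]. In our problem there is no encoder, and the switching times are unknown and must be decoded too.

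## II. Problem Setup

### A. Observation model

A *labeling* is a vector $z\in[m]^n$. Its membership matrix $A(z)\in\{0,1\}^{n\times m}$ has a one in position $(i,z(i))$ for each node $i$. For an unknown path of labelings $z_0,z_1,\dots$, we observe independent vectors

$$
v_t\sim\mathcal N(0,\Sigma(z_t)),\qquad \Sigma(z)=\big(A(z)A(z)^\top+\sigma^2I\big)^{-1},\qquad t=1,2,\dots
$$

As in [1], the initial labeling $z_0$ is known. Its community sizes differ by at most one.

### B. Continual switching

Node $i$ *moves across* the pair $e=\{a,b\}$ at time $t$ if $\{z_{t-1}(i),z_t(i)\}=e$. Fix known rates $\rho_e\ge0$, not all zero. Let $E=\{e:\rho_e>0\}$ and $\rho=\sum_e\rho_e$. Also fix a constant $\beta\ge1$ and a sequence $\tau_n=n^{1-o(1)}$.

**Assumption 1.** The path is *admissible*, meaning that:

- (A1) All moves are across $E$. Any $\ell$ consecutive steps contain at most $\rho_e\ell+\beta$ moves across $e$.
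- (A2) Two moves of the same node are more than $\tau_n$ steps apart.
- (A3) Every community always has at least $n/(2m)$ nodes.

No prior is placed on which nodes move or when. A path on a finite interval is *simple* if it obeys (A1) and no node moves twice.

A *tracker* outputs a labeling $\hat z_t$ from $v_1,\dots,v_t$, possibly with randomization. Let $d$ denote Hamming distance and fix $K\ge1$. The minimax error is

$$
r_n=\inf_{\text{trackers}}\ \sup_{\text{admissible paths}}\ \max_{t\le n^K}\ \mathbb E\,d(\hat z_t,z_t).
$$

A tracker has *delay* $D$ on a run if, for every $t\le n^K$ and every node $i$, the label $\hat z_t(i)$ was held by $i$ at some time in $[t-D,t]$. Every switch is then identified within $D$ steps, and there are no false reports. Let $D_n$ be the least $D$ that some tracker achieves with probability at least $1-1/n$ on every admissible path.

Throughout, $m\ge2$, $\sigma>0$, $\beta$, $K$ and the rates are fixed, and $n$ is large. The constants $c,C>0$ depend only on these and on tuning parameters already chosen.

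## III. Detection Procedures

Both procedures test a labeling by its residual

$$
\mathrm{Res}_t(z)=\|A(z)^\top v_t\|^2 ,
$$

which has mean at most $m$ when $z=z_t$.

### A. Exhaustive tracker

Fix a window length $T$. At time $t$, find an admissible path $z'$ from $z_0$ such that

$$
\sum_{u\in I}\mathrm{Res}_u(z'_u)\le4mT\quad\text{for every interval } I\subseteq[1,t]\text{ of $T$ steps}. \tag{2}
$$

Output $z'_t$, or $z_0$ if there is no such path.

### B. List tracker

Write $\delta_a$ for a standard basis vector. For weights $x_e\ge0$, define the Laplacian

$$
L(x)=\sum_{\{a,b\}}x_{ab}(\delta_a-\delta_b)(\delta_a-\delta_b)^\top .
$$

Let $L_\rho$ be the Laplacian of the rates and $L_\rho^+$ its pseudoinverse. For $\{a,b\}\in E$, put

$$
g_{ab}=L_\rho^{+}(\delta_a-\delta_b),\qquad \omega_{ab}=g_{ab}(a)-g_{ab}(b)=g_{ab}^\top L_\rho\, g_{ab},\qquad \bar\kappa=\frac{2}{\min_{e\in E}\omega_e}.
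$$

Thus $\omega_e$ is the effective resistance across $e$ when the rates are conductances.

Suppose $\bar\kappa<\lambda<1$, and let $w=\lceil n^\lambda\rceil$. Choose $\alpha>1/\lambda$, $\theta\in(0,1)$ and an integer $h\ge3$ with

$$
(1-\theta)(1-2/h)>\alpha\bar\kappa . \tag{3}
$$

Let $B=\lceil\log n\rceil$ and $s_k=khB$. Samples in the intervals $I_k=(s_k-B,s_k+B]$, $k\ge1$, are *check samples*. All others are *scoring samples*.

The number $M=\lceil\rho(h+1)B+\beta|E|\rceil$ bounds the number of moves in $(h+1)B$ steps. Put $u_l=2^lC_0(M+hB)$ for a large integer $C_0$, and let $J$ be the largest $l$ with $u_l\le w$.

Given a candidate labeling $y$ for time $s=s_k$, a *possible move* is a pair $p=(i,b)$ with $\{a,b\}\in E$, where $a=y(i)$. Write $g_p=g_{ab}$ and $\omega_p=\omega_{ab}$. Let $\mathcal J_l$ be the set of lags $j\in(u_0,u_l]$ for which $v_{s+j}$ is a scoring sample. The score $q_p$ is defined by

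$$
\Lambda_p(l)=\sum_{j\in\mathcal J_l}\frac1j\Big[\sigma^2v_{s+j}(i)\,g_p^\top A(y)^\top v_{s+j}-\frac{\omega_p}{2}\Big],\qquad
q_p=\min_{0\le l\le J}2^{-\alpha l}e^{\Lambda_p(l)}\le1 .
$$

The weight $1/j$ discounts the noise from later moves. The minimum over scales penalizes nodes that move only much later.

Consider all sets $F$ of at most $M$ possible moves, at distinct nodes, with $\prod_{p\in F}q_p\ge n^{-C_1}$. Let $\mathcal N_k(y)$ consist of the labelings obtained by applying such a set to $y$. If there are more than $n^{C_2}$ such sets, let $\mathcal N_k(y)$ be empty.

**Algorithm 1 (List tracker).** Start with $\mathcal L_0=\{z_0\}$. At time $s_k+w$, for $k=0,1,\dots$:

1. Compute $\mathcal N_k(y)$ for each $y\in\mathcal L_k$.
2. Consider the simple paths $z'$ on $[s_k,s_{k+1}+B]$ that run from some $y\in\mathcal L_k$ to a member of $\mathcal N_k(y)$ and satisfy
$$
\sum_{t\in I_{k+1}}\mathrm{Res}_t(z'_t)\le4(m+2K+2)B. \tag{4}
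$$
3. Let $\mathcal L_{k+1}$ be the set of their values at time $s_{k+1}$, truncated to at most $n^{C_3}$ members.

At each time, output any member of the newest nonempty list. The constants $C_0,\dots,C_3$ are fixed in the proofs.

## IV. Theoretical Analysis

### A. Preliminaries

For two labelings $z,z'$, the *class* $\{a,b\}$, $a\ne b$, is the set of nodes $i$ with $\{z(i),z'(i)\}=\{a,b\}$. Let $\Delta_{ab}$ be its size, and define

$$
\psi(z,z')=\tfrac12\log\det\big(I+L(\Delta)\big)\ \ge\ \tfrac12\log\big(1+d(z,z')\big).
$$

This quantity measures the evidence that one sample gives against a wrong labeling.

**Lemma 1 (Residuals).** Let $z_t$ satisfy (A3). Then $\mathbb E\,\mathrm{Res}_t(z_t)\le m$ and $\mathbb Ee^{\mathrm{Res}_t(z_t)/4}\le2^{m/2}$. If $d(z_t,z')\le n/(4m)$, then

$$
\mathbb E\,e^{-\mathrm{Res}_t(z')/4}\le Ce^{-\psi(z_t,z')}.
$$

The next lemma compares that evidence with the number of wrong paths. It drives the lower bound and both upper bounds.

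**Lemma 2 (Path counting).** Let $T\ge\log n$. Fix a simple path $z$ on $[0,T]$ and any labeling $z'_0$. For a simple path $z'$ starting at $z'_0$, put $\Psi(z')=\sum_{t=1}^T\psi(z_t,z'_t)$. Then:

(a) For every labeling $y$, $\displaystyle\sum_{z':\,z'_T=y}e^{-\kappa\Psi(z')}\le e^{CT}$.

(b) For every $\lambda\in(0,1]$, $\displaystyle\sum_{z'}e^{-(\kappa/\lambda)\Psi(z')}\le e^{C(T+n^\lambda)/\lambda}$.

The constant $C$ depends only on $m$, $\beta$ and the rates.

### B. Minimax error

**Theorem 1 (Tracking capacity).** For every choice of rates,

$$
c\,n^{\min\{1,\kappa\}}\le r_n\le C\,n^{\min\{1,\kappa\}}.
$$

If $\kappa<1$, the exhaustive tracker with a suitable $T=\Theta(n^\kappa)$ attains the upper bound. On every admissible path, with probability at least $1-e^{-n^\kappa}$, its error is at most $Cn^\kappa$ at all times $t\le e^{n^\kappa}$.

The lower bound holds even if the times and directions of all moves are announced in advance and the moving nodes are chosen at random.

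### C. Performance of the list tracker

There are $n^{\Theta(\log n)}$ ways to make the moves of one round. The scores reduce this to a polynomial.

**Lemma 3 (Short lists).** The constants $C_0,C_1,C_2$ can be chosen so that, for every admissible path and every $k$,

$$
\mathbb P\big(z_{s_{k+1}+B}\notin\mathcal N_k(z_{s_k})\big)\le n^{-2K-2}.
$$

**Theorem 2 (Polynomial-time tracking).** Let $\bar\kappa<\lambda<1$. Algorithm 1 uses $n^{O(1)}$ real operations per sample. On every admissible path, with probability at least $1-n^{-K}$, its error is at most $Cn^\lambda$ at all times $t\le n^K$.

We always have $\kappa\le\bar\kappa$. Equality holds if $E$ is a forest, or if $([m],E)$ is connected and all $\omega_e$ are equal.

### D. Detection delay

**Corollary 1.** For all rates, $D_n\ge cn^{\kappa_*}$. If $\kappa<1$, then $D_n=n^{\kappa+o(1)}$. If $\bar\kappa<1$, then delay $n^{\bar\kappa+\epsilon}$ is achievable in polynomial time for every $\epsilon>0$.

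## V. Efficient Computation and Subspace Tracking

*Complexity.* Since $q_p\le1$, the family of sets $F$ defining $\mathcal N_k(y)$ is closed under taking subsets. Depth-first search lists it with polynomial work per member, and can stop once the count exceeds $n^{C_2}$.

In Step 2, the endpoints of a path determine its at most $M$ moves. Enumerate the $e^{O(B)}$ tables, obeying (A1), that give the number of moves across each edge at each time. For each table, dynamic programming over the at most $2^M$ subsets of moves finds the least residual through each value at time $s_{k+1}$. Since $B$ and $M$ are $O(\log n)$, a round takes polynomial time.

*Subspace tracking.* Let $P(z)$ be the projector onto the column space of $A(z)$. Call an estimator $\hat P_t$ *equivariant* if, for every orthogonal $O$ with $OA(z_0)=A(z_0)$, multiplying the samples by $O$ changes the law of $\hat P_t$ to that of $O\hat P_tO^\top$. This includes the window eigenspace of [1], for any window length and with ties broken uniformly. It also includes the Grassmannian gradient method of [1], started uniformly or at $P(z_0)$.

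**Proposition 1.** For any nonzero rates, there are an admissible path and a time $T\le n$ such that every equivariant estimator has $\mathbb E\|\hat P_T-P(z_T)\|_F^2\ge c$.

This concerns the subspace estimate before any rounding. By comparison, a labeling with $r=o(n)$ errors gives squared projector error $O(r/n)$, which tends to zero for both of our trackers.

## VI. Examples

| Switching pattern | $\kappa$ | $\bar\kappa$ |
|---|---|---|
| Two communities | $2\rho$ | $2\rho$ |
| Equal rates on all pairs, or on any connected edge-transitive graph | $2\rho/(m-1)$ | $2\rho/(m-1)$ |
| Arbitrary rates on a forest | $2\max_e\rho_e$ | $2\max_e\rho_e$ |
| Triangle with rates $x,x,x/2$ | $5x/2$ | $8x/3$ |

With ten communities and three switches per sample spread evenly, the minimax error has order $n^{2/3}$. At $4.5$ switches per sample or more, every procedure misclassifies a constant fraction of the nodes on some path.

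## VII. Conclusion

We determined the rates at which switching communities can be tracked, the order of the minimax error at all rates, and the exponent of the detection delay below capacity. The computational result has two limits. When $\bar\kappa>\kappa$, as in the last row of the table, we do not know whether polynomial time attains $\kappa$. Also, the degree of our polynomial is large, so Algorithm 1 establishes tractability and is not offered as a practical method.

## Appendix

Write $A=A(z)$, $A'=A(z')$ and $\Sigma=\Sigma(z)$. The Woodbury identity gives

$$
\sigma^2\Sigma=I-A(A^\top A+\sigma^2I)^{-1}A^\top,\qquad \Sigma A=A(A^\top A+\sigma^2I)^{-1}. \tag{5}
$$

The matrix $A^\top A$ is diagonal and holds the community sizes. Under (A3), all entries of $I-\sigma^2\Sigma$ and of $\Sigma A$ are therefore $O(1/n)$. Since $(A'-A)^\top(A'-A)=L(\Delta)$, we also have

$$
I-P(z)\preceq\sigma^2\Sigma\preceq I,\qquad A^\top\Sigma A\preceq I,\qquad A'^\top\Sigma A'\preceq2I+2\sigma^{-2}L(\Delta). \tag{6}
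$$

A Hamming ball of integer radius $R\ge1$ contains at most $(mn)^R$ labelings.

### Proof of Lemma 1

Take $z=z_t$. The first two claims follow from $A^\top\Sigma A\preceq I$.

For the third, let $N_{ab}$ count the nodes with $z(i)=a$ and $z'(i)=b$, and let $n_a=\sum_bN_{ab}$. The hypotheses give $N_{aa}\ge n_a/2$. For $x\in\mathbb R^m$,

$$
\|(I-P(z))A'x\|^2=\sum_a\frac1{n_a}\sum_{b<b'}N_{ab}N_{ab'}(x_b-x_{b'})^2\ \ge\ \frac12\sum_{a\ne b}N_{ab}(x_a-x_b)^2=\frac12x^\top L(\Delta)x .
$$

By (6), $A'^\top\Sigma A'\succeq L(\Delta)/(2\sigma^2)$. The expectation in the lemma equals $\det(I+\frac12A'^\top\Sigma A')^{-1/2}$, which is at most $\max\{1,2\sigma\}^me^{-\psi}$. ∎

### Proof of Lemma 2

*Step 1: skeletons.* List the moves of both paths by time. Within a time step, put the moves of $z$ first, and order each group by node. Perform the moves one at a time, and let $\Delta^j$ be the class sizes after the $j$th. Set $\Delta_{aa}=\infty$ by convention.

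Suppose move $j$ belongs to $z'$, takes a node from $a$ to $b$, and finds that node with label $c$ in $z$. Put

$$
\mu_j=\min\{\Delta^{j-1}_{ac},\ \Delta^j_{bc}\}\in[1,n].
$$

Call the move *backward* if $\mu_j=\Delta^{j-1}_{ac}$, and *forward* otherwise. After a forward move, the node stays in class $\{b,c\}$ until it moves in $z$. If it does so, *mark* that move of $z$. If it does not, call the forward move *terminal*.

The *skeleton* records, for each move in the list:

- its time, its path, and its old and new labels;
- the node's current label in the other path;
- whether it is marked or terminal.

It does not name the nodes that $z'$ moves. By (A1), each time step has a bounded number of moves, so there are at most $e^{CT}$ skeletons. A skeleton determines every $\Delta^j$, every $\mu_j$, and $\Psi$.

For part (a), also include in the skeleton the set of nodes that make terminal moves. It is a subset of the at most $CT$ nodes where $y$ and $z_0'$ differ, so the bound $e^{CT}$ persists. Regard each such node $i$ as marked at the end of the list, in class $\{y(i),z_T(i)\}$.

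*Step 2: naming the nodes.* Fix a skeleton. Since $z$ is fixed, we know each marked node, the position of its mark, and its class just before the mark.

In part (a), first name the forward moves, from last to first. The node of a forward move $j$ into class $\{b,c\}$ must be marked after $j$ in that class, and must not be assigned to a later forward move. In any path consistent with the choices so far, all such nodes have made their forward moves by position $j$. They all lie in class $\{b,c\}$ just after move $j$, so there are at most $\Delta^j_{bc}=\mu_j$ choices.

Next name the backward moves, from first to last. When move $j$ is reached, all earlier moves are named, so class $\{a,c\}$ is known. There are again at most $\mu_j$ choices. Thus at most $\prod_j\mu_j$ paths share the skeleton.

In part (b), name each terminal move in at most $n$ ways and treat the other moves as before. The $k$th terminal move into a given class has $\mu_j\ge k$, because the earlier ones are still in that class. Hence

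$$
n\le\big(\mu_j\max\{1,n^\lambda/k\}\big)^{1/\lambda}.
$$

Since $\prod_{k\le x}(x/k)\le e^x$, at most $e^{m^2n^\lambda/\lambda}\big(\prod_j\mu_j\big)^{1/\lambda}$ paths share the skeleton.

Both parts now follow by summing over skeletons, once we prove

$$
\sum_j\log\mu_j\le\kappa\Psi+CT. \tag{7}
$$

*Step 3: using the rates.* At integer times, define

$$
\tilde\Delta_{ab}(t)=\max_{c\in[m]}\min\{\Delta_{ac}(t),\Delta_{bc}(t)\},\qquad f_e(t)=\log\big(1+\tilde\Delta_e(t)\big).
$$

Class sizes change by a bounded amount in one step. So $|f_e(t)-f_e(t-1)|\le C$, and a move across $e$ at time $t$ has $\log\mu_j\le f_e(t)+C$.

Let $N_e(t)$ count the moves of $z'$ across $e$ at time $t$. Apply (A1) to each maximal interval of $\{1\le t\le T:f_e(t)>x\}$, and integrate over $x\ge0$. This gives

$$
\sum_tN_e(t)f_e(t)\le\rho_e\sum_tf_e(t)+\beta\Big(f_e(1)+\sum_{t\ge2}|f_e(t)-f_e(t-1)|\Big)\le\rho_e\sum_tf_e(t)+CT, \tag{8}
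$$

where we used $f_e(1)\le\log(1+n)\le2T$.

*Step 4: forests.* By the Cauchy–Binet formula, $\det(I+L(x))$ is a polynomial in $x$ with nonnegative integer coefficients. The coefficient of $\prod_{e\in F}x_e$ is the Gram determinant of the vectors $\delta_a-\delta_b$, $\{a,b\}\in F$, which is positive when $F$ is a forest. Hence $\det(I+L(x))\ge\prod_{e\in F}(1+x_e)$ for every forest $F$.

Edmonds' theorem [16] says that a nonnegative edge vector is a convex combination of indicators of forests exactly when its sum within each nonempty vertex set $S$ is at most $|S|-1$. By (1), this applies to $(2\rho_e/\kappa)_e$. Therefore

$$
\sum_e\rho_ef_e(t)\le\frac\kappa2\log\det\big(I+L(\tilde\Delta(t))\big).
$$

Finally, $(x_a-x_b)^2\le2(x_a-x_c)^2+2(x_c-x_b)^2$ implies $L(\tilde\Delta)\preceq m^2L(\Delta)$. The right side above is thus at most $\kappa\psi(z_t,z'_t)+C$. With (8), this proves (7). ∎

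### Proof of Theorem 1

**Lower bound.** Let $S$ attain the maximum in (1), and put $\nu=|S|-1$. Let $T=\lfloor\epsilon n^{\kappa_*}\rfloor$, where $\epsilon=\min\{1,1/(8m\rho)\}$. Orient the edges of $E$ within $S$.

Let $\Omega$ be the set of paths of the following form. At each time $t\le T$, exactly $\lfloor\rho_et\rfloor-\lfloor\rho_e(t-1)\rfloor$ previously unmoved nodes move along each such edge $e$, and there are no other moves. These paths are admissible. Any two stay within distance $n/(4m)$ and have the same community sizes at each time. Each move has at least $n/(2m)$ available nodes, so

$$
\log|\Omega|\ge\rho(S)T\log n-CT .
$$

Let $Z$ be uniform on $\Omega$, and let $V=(v_1,\dots,v_T)$. We bound $I(Z;V)$ from both sides.

The Gaussian normalizing constants agree across $\Omega$. By Jensen's inequality conditional on $Z$, and then Lemma 1,

$$
H(Z\mid V)=\mathbb E\log\sum_{z'\in\Omega}\exp\Big(\frac12\sum_t\big[\mathrm{Res}_t(Z_t)-\mathrm{Res}_t(z'_t)\big]\Big)\le CT+\max_{z\in\Omega}\log\sum_{z'\in\Omega}e^{-\Psi(z')}.
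$$

If $\kappa\le1$, Lemma 2(b) with $\lambda=\kappa$ bounds the last term by $CT$. If $\kappa>1$, Hölder's inequality and Lemma 2(b) with $\lambda=1$ bound it by $(1-1/\kappa)\log|\Omega|+CT$. Since $\rho(S)=\kappa\nu/2$, both cases give

$$
I(Z;V)\ge\frac\nu2\,T\log n^{\kappa_*}-CT. \tag{9}
$$

Now suppose a tracker has expected error at most $r$ up to time $T$, and set $\hat z_0=z_0$. Among the time-$t$ values of paths in $\Omega$, let $y_t$ be one closest to $\hat z_{t-1}$. Then $\mathbb E\,d(y_t,Z_t)\le2r+C$.

Let $\Pi$ be the rank-$\nu$ projector onto the span of $\{\delta_a-\delta_b:a,b\in S\}$. Put

$$
G=I-\Pi+\frac{\Pi}{1+r},\qquad \hat A=A(y_t),\qquad Q_t=\mathcal N\big(0,(\hat AG\hat A^\top+\sigma^2I)^{-1}\big).
$$

With $A=A(Z_t)$ and $\Sigma=\Sigma(Z_t)$,

$$
2\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,Q_t\big)=\operatorname{tr}(G\hat A^\top\Sigma\hat A)+(\sigma^2\operatorname{tr}\Sigma-n)+\log\frac{\det(\sigma^2I+A^\top A)}{\det G\,\det(\sigma^2G^{-1}+\hat A^\top\hat A)} .
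$$

All disagreements between $y_t$ and $Z_t$ involve only labels in $S$. By (6), the first term is therefore at most $2m+4\sigma^{-2}d(y_t,Z_t)/(1+r)$, and the second is nonpositive. The third is at most $\nu\log(1+r)$, because $\hat A^\top\hat A=A^\top A$ and $G^{-1}\succeq I$.

The law $Q_t$ depends only on earlier samples and the tracker's independent random seed. The chain rule, conditional on that seed, gives

$$
I(Z;V)\le\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma(Z_t))\,\|\,Q_t\big)\le\frac\nu2\,T\log(1+r)+CT .
$$

Comparison with (9) yields $1+r\ge cn^{\kappa_*}$.

**Upper bound.** Only $\kappa<1$ needs proof. For a large constant $D$, set

$$
\eta=\frac D{\log n},\qquad \lambda=\frac{\kappa}{1-\eta},\qquad T=\lceil n^\lambda\rceil,\qquad R=\lceil n^{\kappa/2}\rceil .
$$

For large $n$ we have $\lambda<1$, $T\le\tau_n$, and $e^{\kappa D}n^\kappa\le n^\lambda\le e^{2\kappa D}n^\kappa$. By Lemma 1, the true path violates (2) on a given interval with probability at most $2^{mT/2}e^{-mT}\le e^{-T}$.

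Call a simple path on $[s,s+T]$ an *excursion* if it is within distance $R$ of the truth at time $s$ and at no later time in that interval. An excursion stays within distance $o(n)$ of the truth. By Lemma 1, it satisfies the residual bound on $(s,s+T]$ with probability at most $e^{CT-\Psi}$.

An excursion also has $\Psi\ge\frac T2\log R$, so $\eta\Psi\ge\kappa DT/4$. Write $\Psi=\eta\Psi+(\kappa/\lambda)\Psi$, and apply Lemma 2(b) to each starting labeling. Some excursion from time $s$ satisfies the residual bound with probability at most

$$
(mn)^R\,e^{CT-\kappa DT/4}.
$$

Here $C$ does not depend on $D$. Choose $D$ so that this is at most $e^{-T}$ and $T\ge4n^\kappa$.

Take a union bound over $s\le e^{n^\kappa}$. With probability at least $1-e^{-n^\kappa}$, the true path always satisfies (2) and no excursion satisfies the residual bound. The selected path was then within $R$ of the truth at some time in the last $T$ steps. By (A1), its present error is at most $R+CT=O(n^\kappa)$. The failure event adds at most $ne^{-n^\kappa}$ to the expected error. ∎

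### Proof of Lemma 3

Let $s=s_k$ and $y=z_s$.

*Step 1: an exponential moment.* Fix a set $F$ of at most $M$ possible moves at distinct nodes, a level $l_p\le J$ for each, and $\iota\in\{0,1\}$. Suppose that, for every $p=(i,b)\in F$ and $j\in\mathcal J_{l_p}$, the label $z_{s+j}(i)$ equals $y(i)$ if $\iota=0$, and equals $b$ if $\iota=1$. Put $\ell(l)=\sum_{j\in\mathcal J_l}1/j$. We claim that, for $|\zeta|\le1$,

$$
\log\mathbb E\exp\Big(\zeta\sum_{p\in F}\Lambda_p(l_p)\Big)\le CM+\Big(\zeta\iota-\frac\zeta2+\frac{\zeta^2}2\Big)\sum_{p\in F}\omega_p\,\ell(l_p). \tag{10}
$$

The samples are independent, so consider one lag $j$. Until the end of this step, sums run over those $p$ with $j\in\mathcal J_{l_p}$, and $i_p$ is the node of $p$. Write $\sigma v_{s+j}=\Gamma^{1/2}\xi$, where $\Gamma=\sigma^2\Sigma(z_{s+j})$ and $\xi$ is standard Gaussian. Define

$$
f_p=\big(A(y)-A(z_{s+j})\big)g_p,\qquad \phi_p=\Gamma^{1/2}\delta_{i_p},\qquad \chi_p=\Gamma^{1/2}A(y)g_p .
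$$

Since $j\le w\le\tau_n$, assumptions (A1) and (A2) give

$$
\|f_p\|^2\le\omega_pj+C,\qquad \|f_p\|_1\le Cj,\qquad \|f_p\|_\infty\le C,\qquad f_p(i_p)=\iota\omega_p .
$$

By (5) and (6),

$$
\phi_p^\top\chi_{p'}=f_{p'}(i_p)+O(j/n),\qquad \|\chi_p\|^2\le(\|f_p\|+C)^2\le\omega_pj+C\sqrt j .
$$

The Gram matrix of the $\phi_p$ is a principal submatrix of $\Gamma$, so it is at most $I$.

The random contribution of lag $j$ is $\xi^\top Q\xi$, where $Q=\frac1{2j}\sum_p(\phi_p\chi_p^\top+\chi_p\phi_p^\top)$. The estimates above give $\operatorname{tr}Q=\frac\iota j\sum_p\omega_p+O(M/n)$ and

$$
\|Q\|_F^2=\frac1{2j^2}\sum_{p,p'}\Big[(\phi_p^\top\phi_{p'})(\chi_p^\top\chi_{p'})+(\phi_p^\top\chi_{p'})(\phi_{p'}^\top\chi_p)\Big]\le\frac1{2j}\sum_p\omega_p+\frac{CM}{j^{3/2}}+\frac{CM^2}{j^2}.
$$

These constants do not depend on $C_0$. As $j>C_0M$, a large $C_0\ge2$ ensures $\|Q\|_F^2\le CM/j\le1/16$. Then

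$$
\log\mathbb Ee^{\zeta\xi^\top Q\xi}=-\tfrac12\log\det(I-2\zeta Q)\le\zeta\operatorname{tr}Q+\zeta^2\|Q\|_F^2+C\|Q\|_F^3 .
$$

The error terms $M/n$, $Mj^{-3/2}$, $M^2j^{-2}$ and $(M/j)^{3/2}$ each sum to $O(M)$ over $u_0<j\le w$. This proves (10).

*Step 2: the true moves score well.* Let $F$ be the set of true moves in $(s,s+(h+1)B]$. By (A2), the case $\iota=1$ applies at all levels. Scoring samples have density $1-2/h$ and period $hB\le u_0$, so $\ell(l)=(1-2/h)\,l\log2+O(1)$.

Each $q_p^{-\theta}$ is a maximum over levels. Bound it by the sum over levels, and use (10) with $\zeta=-\theta$:

$$
\mathbb E\prod_{p\in F}q_p^{-\theta}\le e^{CM}\prod_{p\in F}\sum_{l=0}^J\exp\Big(\theta\Big[\alpha l\log2-\frac{(1-\theta)\omega_p}2\ell(l)\Big]\Big).
$$

By (3) and $\omega_p/2\ge1/\bar\kappa$, each sum is bounded. The expectation is thus at most $n^C$. For large $C_1$, Markov's inequality gives $\prod_{p\in F}q_p\ge n^{-C_1}$ except with probability $n^{-2K-3}$.

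*Step 3: few sets score well.* For each node $i$, let $l_i$ be the largest $l\le J$ such that $i$ does not move in $(s,s+u_l]$, or $0$ if there is none. For any $F$, apply (10) with these levels, $\iota=0$ and $\zeta=1$:

$$
\mathbb E\prod_{p\in F}q_p\le e^{CM}\prod_{p\in F}2^{-\alpha l_{i_p}} .
$$

For $l<J$, at most $C2^lu_0$ nodes have $l_i=l$. Also $n2^{-\alpha J}\le n(2u_0/w)^\alpha\le1$, because $\alpha\lambda>1$. Since $\alpha>1$, it follows that $\sum_i2^{-\alpha l_i}\le C\log n$. Therefore

$$
\mathbb E\sum_F\prod_{p\in F}q_p\le e^{CM}\prod_i\big(1+m2^{-\alpha l_i}\big)\le n^C .
$$

The expected number of sets with product at least $n^{-C_1}$ is at most $n^{C+C_1}$. For large $C_2$, that number exceeds $n^{C_2}$ with probability at most $n^{-2K-3}$. Together with Step 2, this proves the lemma. ∎

### Proof of Theorem 2

*Comparing the exponents.* Let $L_S$ be the Laplacian of the rates within $S$. It satisfies $L_S\preceq L_\rho$ and has rank at most $|S|-1$. Hence

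$$
\sum_{e\in E,\ e\subseteq S}\rho_e\omega_e=\operatorname{tr}(L_\rho^+L_S)\le|S|-1,
$$

which gives $\kappa\le\bar\kappa$. For a connected graph, equality holds at $S=[m]$. If all $\omega_e$ are equal, then $\bar\kappa=2\rho/(m-1)\le\kappa$. In a forest, $\omega_e=1/\rho_e$, so $\bar\kappa=2\max_e\rho_e\le\kappa$.

The running time was bounded in Section V. We analyze the lists without truncation, and then show that truncation does not occur.

*The truth survives.* By Lemma 1, the true path violates (4) with probability at most $2^{mB}e^{-(m+2K+2)B}\le n^{-2K-2}$. By Lemma 3 and induction, $z_{s_k}\in\mathcal L_k$ for all $k\le n^K$, except with probability $O(n^{-K-2})$.

*Wrong branches die.* Condition on all scoring samples. This fixes every set $\mathcal N_k(y)$ and leaves the law of the check samples unchanged.

A *link* of round $k$ is a quadruple $(y,y^-,y',y^+)$ of values, at times $s_{k-1},\,s_k-B,\,s_k,\,s_k+B$, of a simple path with $y^+\in\mathcal N_{k-1}(y)$. It *leads* from $y$ to $y'$. It *passes* if some simple path with these values satisfies the check (4) on $I_k$. At most $n^{C_2}3^M\le n^{C_4}$ links leave any $y$. Links of different rounds pass independently.

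For an integer $R$, call $y'$ *near* in round $k\ge1$ if it differs from $z_{s_k}$ in at most $2R$ nodes, not counting nodes that truly move during $I_k$. In round $0$, only $z_0$ is near.

Consider a link to a labeling $y'$ that is not near and has $d(y',z_{s_k})\le n/(8m)$. On a simple path through this link, each node moves in at most one half of $I_k$. Hence more than $R$ nodes are mislabeled throughout one of the halves, and $\Psi\ge\frac B2\log R$ on $I_k$. By Lemmas 1 and 2(a), summing over these paths on $[s_k-B,s_k+B]$, the link passes with probability at most

$$
e^{CB}\sum_{z'}e^{-\Psi(z')}\le e^{CB}R^{-(1-\kappa)B/2}\sum_{z'}e^{-\kappa\Psi(z')}\le e^{C'B}R^{-(1-\kappa)B/2}.
$$

Neither $C'$ nor $C_4$ depends on $R$, and $\kappa<1$. Fix a constant $R$ that makes this at most $n^{-C_4-1}$. Each round then has at most $(mn)^{2R}m^{CB}\le n^{C_5}$ near labelings.

Fix an integer $j_0\ge C_5+2K+2$. Consider chains of $j_0$ consecutive links that start at a near labeling and lead only to labelings that are not near. They stay within $O(\log n)$ of the truth, so the last estimate applies to every link. The expected number of such chains that pass entirely and start in a round $k\le n^K$ is at most

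$$
(n^K+1)\,n^{C_5}\big(n^{C_4}\cdot n^{-C_4-1}\big)^{j_0}\le2n^{-K-2}.
$$

If there is no such chain, every member of $\mathcal L_k$ is reached from a near labeling by fewer than $j_0$ links. It follows that $|\mathcal L_k|\le j_0n^{C_5+j_0C_4}$, and that every member is within $O(\log n)$ of $z_{s_k}$. With $C_3=C_5+j_0C_4+1$, no list is truncated.

At time $t$, the newest list refers to a time in $[t-w,t]$. By (A1), the output has error $O(w)$. The total failure probability is below $n^{-K}$. ∎

### Proof of Corollary 1

On a run with delay $D$, the error is at most $\rho D+C$. Hence $r_n\le\rho D_n+C+1$, and Theorem 1 gives the lower bound.

For the upper bounds, withhold every $H$th sample, where $H$ is a large constant. The remaining samples form an instance with rates $\rho_eH/(H-1)$, with $\beta+\rho$ in place of $\beta$, and with a separation in (A2) that is still $n^{1-o(1)}$. Run either tracker on this instance. With probability at least $1-n^{-2}$, its latest output is always within $r=Cn^\lambda$ of the truth. Here $\lambda<1$ can be taken arbitrarily close to $\kappa$, or to $\bar\kappa$ for the list tracker. Condition on retained samples for which this holds.

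At a withheld time $t$, let $y$ be the latest output and put

$$
X_t(i)=\delta_{y(i)}-\sigma^2v_t(i)\,A(y)^\top v_t\in\mathbb R^m .
$$

By (5), $\mathbb EX_t(i)=\delta_{z_t(i)}+O(r/n)$. By (6), the random part of each coordinate is a product of Gaussians with variances at most $1$ and $Cr$. It therefore has subexponential norm $O(\sqrt r)$.

Average $X_t(i)$ over the last $N=\lceil Cr\log n\rceil$ withheld times. By Bernstein's inequality [17], a coordinate of the average differs from its mean by more than $1/8$ with probability at most $2e^{-cN/r}$. For large $C$, with probability at least $1-n^{-2}$, this happens for no node and no time up to $n^K$.

By (A2), node $i$ holds at most two labels in the averaging window. One of their coordinates has mean at least $1/2-o(1)$, and the coordinates of all other labels have mean $o(1)$. So the largest coordinate is a label held in the window. Output that label, using $z_0$ until $N$ samples have been withheld. The delay is at most $H(N+1)=O(n^\lambda\log n)$. ∎

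### Proof of Proposition 1

Take $e=\{a,b\}\in E$ and $T=\lfloor\epsilon n\rfloor$, where $\epsilon=\min\{1/72,\,1/(8m\rho)\}$. By each time $t\le T$, let $\lfloor\rho_et\rfloor$ fixed nodes have moved from $a$ to $b$, with no other moves.

Put $P=P(z_T)$ and $P_0=P(z_0)$. Let $u$ be the normalized indicator of community $b$ at time $0$, and let $f=(I-P_0)Pu$. If $n_a,n_b$ are the initial sizes and $N=\lfloor\rho_eT\rfloor$, then

$$
\|f\|^2=\frac{n_bN(1-N/n_a)}{(n_b+N)^2}\ge c .
$$

Let $P_U$ project onto the span of the samples and the columns of $A(z_0)$. The reflection $O=2P_U-I$ fixes all of these vectors. Given the data, $\hat P_T$ and $O\hat P_TO$ therefore have the same law. Hence

$$
\mathbb E\|\hat P_T-P\|_F^2\ge\tfrac14\mathbb E\|P-OPO\|_F^2\ge\tfrac14\mathbb E\|(P-OPO)u\|^2=\mathbb E\|(I-P_U)f\|^2 .
$$

Let $X$ be the $T\times n$ matrix with rows $\sigma(I-P_0)v_t$. Since $P_0f=0$, we have $\|P_Uf\|\le\|Xf\|/s_{\min}(X)$. By (6), $\mathbb E\|Xf\|^2\le T\|f\|^2$.

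The vectors that vanish on the moving nodes and are orthogonal to $A(z_0)$ form a subspace of dimension $n'\ge3n/4$. On it, the rows of $X$ are independent standard Gaussians. A $T\times n'$ standard Gaussian matrix has least singular value at least $\sqrt{n'}-\sqrt T-x$, with probability at least $1-2e^{-cx^2}$ [17]. So $s_{\min}(X)\ge\sqrt n/3$ with probability $1-o(1)$.

By Markov's inequality, $\|P_Uf\|^2\le36\epsilon\|f\|^2\le\frac12\|f\|^2$ with probability at least $1/2$. Thus $\mathbb E\|\hat P_T-P\|_F^2\ge\|f\|^2/4$, as required. ∎
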